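# Sharp deviation bounds for the likelihood ratio between two local models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find, up to absolute constants, the largest null tail probability of the two-sample likelihood ratio statistic over all regular one-parameter exponential families. The answer changes at the entropy $H$ of the sample labels. At level $\lambda$ it is of order $e^{-\lambda}$ for $\lambda\le(1-\varepsilon)H$, of order $m^{1/4}e^{-\lambda}$ at $\lambda=H$, and of order $(\lambda-H)e^{-\lambda}$ for $\lambda\ge H+m^{1/4}$. Here $m\ge1$ is the smaller sample size. The upper bound allows overlapping samples with deterministic weights in $[0,1]$. For a convex monotone variance function there is no transition, and disjoint samples obey the bound $2e^{-\lambda}$, whose constant is optimal in this class. Consequently, the critical value $4\log n$ in the propagation theorem of Polzehl and Spokoiny (2002), which concerns deterministic weights, can be lowered to $3\log n+\log\log n+O(1)$ and in general no further.

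*Keywords:* local likelihood, exponential family, Wilks phenomenon, two-sample test, lower bound, propagation condition

*AMS Subject Classification:* 62F03, Secondary: 60E15, 62G08

## 1 Introduction

Many adaptive smoothing and change-point methods repeatedly test whether two groups of observations share one parameter. The groups can be small and the tests are numerous, so finite-sample bounds far in the tail are needed in place of the $\chi^2$ approximation of Wilks (1938).

Polzehl and Spokoiny (2002), cited below as PS2002, proved the bound $2e^{-\lambda}$ for the fitted log-likelihood ratio of one weighted sample from a one-parameter exponential family. For the statistic $T^o$ comparing two weighted samples they deduced $\mathbf P(T^o>\lambda)\le4e^{-\lambda/2}$. Their Theorem 5.1 then shows that all comparisons among $n$ local models stay below $4\log n$ with probability at least $1-4/n$.

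The closest later work is Walther (2022). For two disjoint unweighted samples he obtained a bound of order $(1+\lambda)e^{-\lambda}$, and he removed the factor $1+\lambda$ in a moderate deviation range. Finer inequalities for particular families are given by Harremoës (2016). Time-uniform bounds for a regularized statistic are given by Chowdhury, Saux, Maillard and Gopalan (2023).

This paper determines the worst-case order of $\mathbf P(T^o\ge\lambda)$ for all levels and all pairs of sample sizes. The one-sample order $e^{-\lambda}$ persists, uniformly over families and without moment conditions, through a large deviation range. For two samples of size $m$ this range ends at $2m\log2$. Beyond it an extra factor is unavoidable, and we identify this factor throughout the transition.

Section 2 fixes the setting and Section 3 states the bounds. Section 4 constructs the extremal families. Section 5 derives the optimal form of the propagation theorem, and Section 6 comments on the scope of the results. The upper bounds are proved in Section 7.

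## 2 Model and problem

### 2.1 Exponential families

Consider a nondegenerate family on $\mathbb R$ with densities $e^{\upsilon y-D(\upsilon)}$ relative to some measure. We assume throughout that it is *regular*: $\upsilon$ ranges over the whole set $\{D<\infty\}$, and this set is open. We index the family by its mean $\theta=D'(\upsilon)$. The mean ranges over the interior $\Theta$ of the convex support. Write $P_\theta$ for the law and $V(\theta)$ for its variance. The Kullback–Leibler divergence of $P_x$ from $P_\theta$ is

$$Q(x,\theta)=\int_\theta^x\frac{x-t}{V(t)}\,dt .\tag{2.1}$$

The formula extends to the endpoints of $\Theta$. Let $\mathcal D$ be the set of $x$ where it is finite. This set consists of $\Theta$ and those endpoints that are atoms.

**Example 2.1.** [Classical models] The Gaussian, Poisson, exponential and volatility models of PS2002 have $V(\theta)=\sigma^2,\ \theta,\ \theta^2$ and $2\theta^2$, respectively. These functions are convex and monotone.

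**Example 2.2.** [Infinitely divisible models] By the Lévy–Khinchine formula, $D''(\upsilon)=\sigma^2+\int u^2e^{\upsilon u}\,\Pi(du)$, which is log-convex. Since $V'(\theta)=(\log D'')'(\upsilon)$, the function $V$ is convex. It is also monotone if all jumps have the same sign.

**Example 2.3.** [Bernoulli model] Here $V(\theta)=\theta(1-\theta)$, and we write $\mathrm{kl}$ for $Q$. We shall use

$$\mathrm{kl}(x,p)\le\frac{(x-p)^2}{p(1-p)},\qquad\text{and}\qquad \mathrm{kl}(x,p)\ge\frac{(x-p)^2}{2x}\quad\text{for }p\le x.\tag{2.2}$$

### 2.2 Comparing two local models

Let $Y_1,\dots,Y_n$ be independent with common law $P_{\theta_0}$. Two local models are given by deterministic weights $w_{1i},w_{2i}\in[0,1]$. They are *disjoint* if $w_{1i}w_{2i}=0$ for all $i$. For $j=1,2$ put

$$N_j=\sum_iw_{ji},\qquad \widehat\theta_j=N_j^{-1}\sum_iw_{ji}Y_i .$$

We assume $N_1,N_2\ge1$ and write

$$N=N_1+N_2,\qquad \pi=N_1/N,\qquad m=\min(N_1,N_2).$$

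Let $I=Q(\cdot,\theta_0)$ and $\ell_j=N_jI$. The likelihood ratio statistic (3.3) of PS2002 is $T^o=T(\widehat\theta_1,\widehat\theta_2)$, where

$$T(x,y)=\ell_1(x)+\ell_2(y)-NI(z),\qquad z=\pi x+(1-\pi)y.\tag{2.3}$$

We call $z$ the *pooled mean* of $(x,y)$. The function $T$ does not depend on $\theta_0$, and $\widehat\theta_1,\widehat\theta_2\in\mathcal D$ almost surely. The problem is to find how large $\mathbf P(T^o\ge\lambda)$ can be for given $N_1,N_2$ and $\lambda$.

## 3 Deviation bounds

### 3.1 Arbitrary families

The critical level is $H=H(N_1,N_2)$, where

$$H(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b .$$

Define two increasing bijections of $[0,N]$ by $g(t)=t\log(eN/t)$ and $\kappa(t)=t/\log(eN/t)$. Set

$$k=\kappa\big((H-\lambda)_+\big),\qquad \rho=\sqrt{\frac m{k+\sqrt m}},\qquad R=\rho+(\lambda-H)_+ .\tag{3.1}$$

**Theorem 3.1.** *There are absolute constants $0<c_0<C_0$ such that the following holds for every $\lambda>0$.*

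*(i) For every regular family, every $\theta_0$ and all deterministic weights in $[0,1]$ with $N_1,N_2\ge1$,*
$$\mathbf P(T^o\ge\lambda)\le C_0R\,e^{-\lambda}.$$

*(ii) For all positive integers $N_1,N_2$ there are a regular family and a value $\theta_0$ such that two disjoint unweighted samples of these sizes satisfy*
$$\mathbf P(T^o\ge\lambda)\ge c_0R\,e^{-\lambda}.$$

We record some elementary facts. With $w=\log(eN/t)\ge1$ we have $\kappa(g(t))=tw/(w-\log w)$. Hence, for $0<\varepsilon\le1$,

$$t\le\kappa(g(t))\le2t,\qquad \kappa(\varepsilon t)\ge\frac{\varepsilon\,\kappa(t)}{1+\log(1/\varepsilon)},\qquad \kappa\big(g(t)/3\big)\ge t/7.\tag{3.2}$$

The inequalities $\log(1+u)\le u$ and $2eu\le(1+u)^3$, together with $N\le2(N-m)$, give

$$H(t,N-t)\le g(t),\qquad H(t,N-m)\ge g(t)/3\qquad(0\le t\le m).\tag{3.3}$$

In particular $m/7\le\kappa(H)\le2m$, so $\rho\ge1/\sqrt3$. Also $H\ge2m\log2$. These facts yield the three regimes.

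**Corollary 3.1.** *The factor $R$ is bounded by a constant depending only on $\varepsilon$ when $\lambda\le(1-\varepsilon)H$. It equals $m^{1/4}$ when $\lambda=H$. It lies between $\lambda-H$ and $2(\lambda-H)$ when $\lambda\ge H+m^{1/4}$. In all cases $R$ is at most an absolute constant times $1+\lambda$.*

**Remark 3.1.** Here is a heuristic reason for the threshold. An extra factor arises when the total $\lambda$ can be divided between the two samples in many distinguishable ways. This requires both fitted laws to have much smaller variance than the pooled law. The fitted laws are then almost mutually singular, so an observation reveals its sample label. That costs a log-likelihood ratio of about $H$.

### 3.2 Families with a convex variance function

**Theorem 3.2.** *Consider a regular family and weights as in Theorem 3.1(i).*

*(i) If $V$ is convex, then $\mathbf P(T^o\ge\lambda)\le C_1e^{-\lambda}$ for all $\lambda>0$, with an absolute constant $C_1$.*

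*(ii) If $V$ is convex and monotone, one can take $C_1=2e$. If in addition the local models are disjoint, then*
$$\mathbf P(T^o\ge\lambda)\le2e^{-\lambda}.$$

*(iii) For any fixed positive integers $N_1,N_2$, the constant $2$ in the last bound cannot be replaced by a smaller one valid for all such families and all $\lambda$.*

Thus for these families the one-sample inequality of PS2002 holds unchanged for two disjoint samples.

## 4 Extremal families

In this section the samples are disjoint and unweighted, with $N_1=m\le N_2$. We write $\Psi$ for the supremum of $\mathbf P(T^o\ge\lambda)$ over regular families and values of $\theta_0$. The variables $E_1,E_2$ are independent and standard exponential.

Each family below is generated by exponential tilting of a law depending on a small parameter $\delta$. We use the representation $I(x)=\sup_\upsilon\{\upsilon x-\log\mathbf Ee^{\upsilon Y}\}$.

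**Example 4.1.** [Gamma model with small shape] Let $Y$ be gamma with shape $\delta$ and scale one. Then

$$T(x,y)=\delta N_1\log(z/x)+\delta N_2\log(z/y).$$

The sample sums $S_j$ are gamma with shapes $\delta N_j$, so $-\delta N_j\log S_j\to E_j$ in law as $\delta\to0$. Therefore $T^o$ converges in law to $E_1+E_2-N\min(E_1/N_1,E_2/N_2)$. By lack of memory this variable is standard exponential. Hence

$$\Psi\ge e^{-\lambda}.\tag{4.1}$$

**Example 4.2.** [Blurred Bernoulli model] Let $Y=|B-U^{1/\delta}|$, where $B$ is Bernoulli with parameter $p\in(0,1)$ and $U$ is an independent uniform variable. Use the same pairs $(B_i,U_i)$ for every $\delta$, and denote the rate function by $I_\delta$.

As $\delta\to0$, the cumulant generating function of $Y$ and its derivative converge to those of $B$. Thus $I_\delta\to\mathrm{kl}(\cdot,p)$ locally uniformly on $(0,1)$.

The endpoints behave differently. Suppose $0\le x_\delta\le u^{1/\delta}$ with $u<1$. Fix $u'\in(u,1)$ and take $\upsilon=-(u')^{-1/\delta}$. Then $\upsilon x_\delta\to0$, and $\mathbf Ee^{\upsilon Y}\to(1-p)u'$ by dominated convergence. Letting $u'\downarrow u$ gives

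$$\liminf_{\delta\to0}I_\delta(x_\delta)\ge\mathrm{kl}(0,p)+\log(1/u).$$

The endpoint $1$ is symmetric.

Call a sample *pure* if all its $B_i$ agree. Apply the last bound to a pure sample $j$, with $u$ the largest of its $U_i$. The variable $E_j=N_j\log(1/u)$ is standard exponential and independent of the $B_i$. Whenever both values of $B$ occur in the pooled sample, we obtain

$$\liminf_{\delta\to0}T^o\ \ge\ T_B+E_1\mathbf 1(\text{sample 1 is pure})+E_2\mathbf 1(\text{sample 2 is pure}).\tag{4.2}$$

Here $T_B$ is the Bernoulli statistic computed from the $B_i$. By Fatou's lemma, $\Psi$ is at least the probability that both values occur and the right side of (4.2) exceeds $\lambda$.

*Proof of Theorem 3.1(ii).* Let $F_j$ be the event that the $B_i$ contain $j$ ones in sample 1 and none in sample 2. On $F_j$ the statistic $T_B$ equals

$$T_j=H-H(m-j,N_2),$$

which increases from $T_0=0$ to $T_m=H$. By (2.3),

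$$\mathbf P(F_j)=b_j\exp\{-T_j-N\,\mathrm{kl}(j/N,p)\},\qquad b_j=\mathbf P\big(\mathrm{Bin}(m,j/m)=j\big).\tag{4.3}$$

If $\lambda\ge H$, take $p=\pi$ and use $F_m$. Both samples are then pure, so

$$\Psi\ge e^{-H}\,\mathbf P(E_1+E_2>\lambda-H)=(1+\lambda-H)e^{-\lambda}.$$

It remains to show, for every $\lambda$, that $\Psi$ is at least a constant times $\rho e^{-\lambda}$.

Let $J$ be the largest $j\le m$ with $T_j\le\lambda$. If $J<m$, then $H-\lambda>H(m-J-1,N_2)\ge g(m-J-1)/3$ by (3.3). So (3.2) gives, in all cases,

$$m-J\le1+7k .$$

If $J<m/2$, this implies $\rho^2\le14$, and (4.1) suffices.

Otherwise take $p=J/N\le1/2$ and consider the integers $j\in(J-\sqrt J,J]$. They are positive, and there are at least $\sqrt{m/2}$ of them. For each one, $N\,\mathrm{kl}(j/N,p)\le2$ by (2.2). The number $b_j$ is the modal probability of a binomial law with variance at most $m-j$. Chebyshev's inequality therefore gives $b_j\ge c\,(k+\sqrt m)^{-1/2}$ with an absolute $c>0$. Since sample 2 is pure on $F_j$, (4.2) and (4.3) yield

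$$\Psi\ge\sum_j\mathbf P(F_j)\,e^{-(\lambda-T_j)}\ge e^{-\lambda-2}\sum_jb_j\ge\frac{c\,e^{-2}}{\sqrt2}\,\rho\,e^{-\lambda}.\qquad\square$$

**Example 4.3.** [Blurred Poisson model] Fix $\Lambda>0$ and let $Y=K+\delta G$. Here $K$ is Poisson with mean $\Lambda/N$, and $G$ is an independent gamma variable with shape $\delta$. Then

$$\log\mathbf Ee^{\upsilon Y}=\frac\Lambda N(e^\upsilon-1)-\delta\log(1-\delta\upsilon),\qquad\upsilon<1/\delta .$$

The family is regular, and $V$ is convex and increasing by Example 2.2.

*Proof of Theorem 3.2(iii).* As $\delta\to0$, the rate function of Example 4.3 converges to the Poisson one locally uniformly on $(0,\infty)$. Let $S_2$ be the sum of the $G_i$ in sample 2. By quantile coupling we may assume $-\delta N_2\log S_2\to E_2$ almost surely, and likewise in sample 1.

Suppose the $K_i$ sum to $j\ge1$ in sample 1 and to zero in sample 2. This has probability $\pi^je^{-\Lambda}\Lambda^j/j!$, and then $\widehat\theta_2=\delta S_2/N_2$. The choice $\upsilon=-1/S_2$ gives $\liminf\ell_2(\widehat\theta_2)\ge\Lambda N_2/N+E_2$. Hence

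$$\liminf_{\delta\to0}T^o\ge j\log(1/\pi)+E_2 .$$

The same argument applies with the samples exchanged. Summing over both cases,

$$\liminf_{\delta\to0}\ e^{\lambda}\,\mathbf P(T^o\ge\lambda)\ge2\sum_{1\le j\le\lambda/\log(N/m)}e^{-\Lambda}\frac{\Lambda^j}{j!}.$$

Now let $\lambda\to\infty$ and then $\Lambda\to\infty$. $\square$

## 5 Application to the propagation condition

Consider $n$ observations from $P_{\theta_0}$ and $n$ local models with deterministic weights in $[0,1]$ and sizes $N_i\ge1$. Let $T^o_{ij}$ compare models $i$ and $j$. Call $\lambda$ *valid* if

$$\mathbf P\Big(\max_{i,j}T^o_{ij}>\lambda\Big)\le4/n .$$

Theorem 5.1 of PS2002 says that $4\log n$ is always valid.

**Theorem 5.1.** *There is an absolute constant $A$ such that the following holds for all sufficiently large $n$.*

*(i) The value $3\log n+\log\log n+A$ is valid for every regular family and every choice of such local models.*

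*(ii) The value $3\log n+\log\log n-A$ is not valid for uniform observations, the family generated by the uniform law, and one-point local models.*

*(iii) If $V$ is convex and monotone, then $3\log n$ is valid. For Gaussian observations, one-point local models and any fixed $C<3$, the value $C\log n$ is not valid once $n\ge n_0(C)$.*

*Proof.* Apply a union bound over the $\binom n2$ pairs. With Theorem 3.1(i) and Corollary 3.1 this proves (i). With Theorem 3.2(ii) it gives the bound $e/n$ at $\lambda=3\log n$.

For standard Gaussian observations $T^o_{ij}=(Y_i-Y_j)^2/4$. We may assume $2<C<3$. With probability $n^{2-C+o(1)}$, the first half of the data contains a value above $\sqrt{C\log n}$ and the second half a value below $-\sqrt{C\log n}$. This completes (iii).

For the uniform law on $[0,1]$, the choice $\upsilon=-1/x$ gives $I(x)=I(1-x)\ge\log(1/x)-1$. Let $U$ be the least $Y_i$ in the first half of the data and $U'$ the least $1-Y_i$ in the second half. If $U,U'\le1/n$, the pooled mean of these two observations lies in $[1/4,3/4]$. Their statistic is then at least $\log\frac1{UU'}-C'$, with an absolute $C'$.

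The variables $nU$ and $nU'$ are independent, with densities bounded below on $(0,1)$ by an absolute constant. So for $t=n^2e^{-\lambda-C'}<1$,

$$\mathbf P\Big(\max_{i,j}T^o_{ij}>\lambda\Big)\ge c\,t\log(1/t).$$

At the value in (ii), the right side is at least $c\,e^{A-C'}/n$ for large $n$. This exceeds $4/n$ if $A$ is large. $\square$

**Remark 5.1.** The term $\log\log n$ is caused by small local models. If all $N_i\ge(3/2+\varepsilon)\log_2n$, then $H\ge(3+2\varepsilon)\log n$ for every pair. By Corollary 3.1, $3\log n+A_\varepsilon$ is then valid for large $n$ in every regular family, including the Bernoulli family.

## 6 Scope of the results

**Overlap.** Remark 5.2 of PS2002 suggests that overlap between local models only reduces the penalty. Theorem 3.1 confirms this for the worst case over families, up to an absolute factor.

**Deterministic weights.** As in Theorem 5.1 of PS2002, the weights must be deterministic or independent of the data. We make no claim about the data-dependent weights of the iterated procedure.

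**The asymmetric penalty.** The results concern $T^o$. No such bound holds for the penalty $N_1Q(\widehat\theta_1,\widehat\theta_2)$ used in the algorithm of PS2002. For two single exponential observations it equals $Y_1/Y_2-1-\log(Y_1/Y_2)$, whose tail is of order $1/\lambda$.

**Constants.** The constant $C_0$ produced by the proof is large, so Theorem 3.2(ii) is the bound suited to numerical use. The family in Theorem 3.1(ii) may depend on $N_1,N_2$ and $\lambda$.

## 7 Appendix

Translate the observations so that $\theta_0=0$, and take $P_0$ as the reference measure. Then $I$ is convex and continuous on $\mathcal D$, has compact sublevel sets, and satisfies $I(0)=I'(0)=0$ and $I''=1/V$. For $c\in\Theta$,

$$\log\frac{dP_c}{dP_0}(x)=I(c)+I'(c)(x-c)=I(x)-Q(x,c).\tag{7.1}$$

### 7.1 Three lemmas

The first lemma extends the tangent argument of PS2002. For disjoint models it rests on the known fact that a p-value divided by an independent e-value is a p-value, see Ignatiadis, Wang and Ramdas (2024). For overlapping models we use the inequality of Harris (1960): an increasing and a decreasing event of independent real variables are nonpositively correlated.

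**Lemma 7.1.** *For $t>0$ and $j=1,2$, each of $\ell_j(\widehat\theta_j\vee0)$ and $\ell_j(\widehat\theta_j\wedge0)$ is at least $t$ with probability at most $e^{-t}$. Moreover, for $c\in\Theta$ with $c\ge0$ and any $\mu$,*

$$\mathbf P\big(\ell_1(\widehat\theta_1)-N_1Q(\widehat\theta_1,c)+\ell_2(\widehat\theta_2\wedge0)\ge\mu\big)\le e^{1-\mu}.$$

*For disjoint models the right side can be replaced by $e^{-\mu}$.*

*Proof.* Convexity and $D(0)=0$ give $D(w\upsilon)\le wD(\upsilon)$ for $w\in[0,1]$. Hence

$$\mathbf E\exp\big\{N_j[I(c)+I'(c)(\widehat\theta_j-c)]\big\}\le1\qquad(c\in\Theta).$$

By Markov's inequality, $\widehat\theta_j$ lies at or beyond $c$, as seen from $0$, with probability at most $e^{-\ell_j(c)}$. This extends to $c\in\mathcal D$ by continuity and proves the first claim.

Put $\xi=\exp\{\ell_1(\widehat\theta_1)-N_1Q(\widehat\theta_1,c)\}$ and $\zeta=\exp\ell_2(\widehat\theta_2\wedge0)$. Then $\mathbf E\xi\le1$, and $\mathbf P(\zeta\ge t)\le1/t$ for all $t>0$. For disjoint models, condition on $\xi$.

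In general, $\xi$ is nondecreasing in each $Y_i$ by (7.1), and $\zeta$ is nonincreasing. If $\xi\zeta\ge e^\mu$, the numbers $u$ with $\xi\ge e^u$ and $\zeta\ge e^{\mu-u-1}$ fill an interval of length at least one. Harris' inequality therefore gives

$$\mathbf P(\xi\zeta\ge e^\mu)\le\int_{\mathbb R}\mathbf P(\xi\ge e^u)\,e^{u+1-\mu}\,du=e^{1-\mu}\,\mathbf E\xi .\qquad\square$$

Call $K\subset\mathcal D\cap[0,\infty)$ a *1-cell* if $N_1Q(\cdot,c)\le1$ on $K$ for some $c\in\Theta$ with $c\ge0$. Define *2-cells* in $(-\infty,0]$ in the same way, with $N_2$ and $c\le0$. For a 1-cell $K$, Lemma 7.1 gives

$$\mathbf P\big(\widehat\theta_1\in K,\ \widehat\theta_2\le0,\ \ell_1(\widehat\theta_1)+\ell_2(\widehat\theta_2)\ge\mu\big)\le e^{2-\mu}.\tag{7.2}$$

This bound and the next lemma have mirror images for 2-cells.

**Lemma 7.2.** *Let $0\le a\le b$ be points of $\mathcal D$.*

*(i) The interval $[a,b]$ is covered by at most $1+\ell_1(b)-\ell_1(a)$ 1-cells.*

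*(ii) It is covered by at most $4M$ 1-cells if $M$ is a positive integer and*

$$V(t)\ge N_1(t-a)(b-t)/M^2\qquad\text{for all }t\in(a,b).\tag{7.3}$$

*Proof.* For $0\le c\le x$ we have $Q(x,c)\le I(x)-I(c)$. In particular every single point is a cell, so assume $a<b$. For (i), cut $[a,b]$ into pieces on which $\ell_1$ grows by at most one, and take the left endpoints as centres.

For (ii), let a bar denote the affine map of $[a,b]$ onto $[0,1]$. By (2.1) and (7.3), $N_1Q(x,c)\le M^2\,\mathrm{kl}(\bar x,\bar c)$. Put $\bar c_j=j^2/(8M^2)$ for $0\le j\le2M$. On $[\bar c_{j-1},\bar c_j]$ we have $\mathrm{kl}(\cdot,\bar c_j)\le M^{-2}$ by (2.2). These intervals cover $[0,1/2]$, and their reflections cover the rest. $\square$

The third lemma is a case of the two-crossings theorem of Shaked (1980).

**Lemma 7.3.** *Let $y<x$ be points of $\Theta$, let $0<\omega<1$, and put $t=\omega x+(1-\omega)y$. Then*

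$$V(t)\le\omega V(x)+(1-\omega)V(y)+\omega(1-\omega)(x-y)^2 .$$

*Proof.* The right side is the variance of the mixture $\omega P_x+(1-\omega)P_y$. The density $f$ of this mixture relative to $P_t$ is convex and tends to infinity at $\pm\infty$. So $\{f\le1\}$ is an interval $[u,v]$, and $(Y-u)(Y-v)(f(Y)-1)\ge0$. Integrate against $P_t$, using that the two laws have the same mass and mean. $\square$

### 7.2 Covering the rejection region

For an integer $r\ge1$ put $\mu=\lambda+r-1$, and let $Z$ be the interval $\{NI\le r\}$. Let $G_r$ be the set of $(x,y)\in\mathcal D^2$ whose pooled mean lies in $Z$ and which satisfy

$$y\le0\le x,\qquad\mu\le\ell_1(x)+\ell_2(y)\le\mu+1 .$$

A 1-cell *covers* $(x,y)$ if it contains $x$, and a 2-cell covers $(x,y)$ if it contains $y$.

**Proposition 7.1.** *The set $G_r$ is covered by at most $CrR$ cells, where $C$ is absolute. If $V$ is convex, $Cr$ cells suffice.*

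*Proof.* Put $\nu=\min(\lambda,H)$ and $M=\lceil700r\rho\rceil$, so that $M\ge400r$.

*Step 1: the covering.* By Lemma 7.2(i), the points with $\ell_1(x)\le r$ or $\ell_2(y)\le r$ need at most $2r+2$ cells. Let $G'$ be the compact subset of $G_r$ on which both values are at least $r$, and assume it is nonempty. Let $a_1$ be the least $x$ and $a_2$ the greatest $y$ occurring in $G'$.

Let $b_1$ be the largest $b\in[a_1,\max_{G'}x]$ for which (7.3) holds on $[a_1,b]$. Define $b_2\le a_2$ symmetrically. By Lemma 7.2(ii), the points of $G'$ with $x\le b_1$ or $y\ge b_2$ need at most $8M$ cells.

If some point remains, we claim that

$$\ell_1(b_1)+\ell_2(b_2)\ge\nu.\tag{7.4}$$

Given (7.4), every remaining point satisfies $0\le\ell_1(x)-\ell_1(b_1)\le\mu+1-\nu$. These points need at most $r+1+(\lambda-H)_+$ further cells, and the count follows.

Suppose that a point remains and (7.4) fails. Increase $b_1$ and decrease $b_2$ slightly, keeping

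$$\ell_1(b_1)+\ell_2(b_2)<\nu.\tag{7.5}$$

By the maximality of the original choices, there are $x\in(a_1,b_1)$ and $y\in(b_2,a_2)$ with

$$V(x)<\frac{N_1(x-a_1)(b_1-x)}{M^2},\qquad V(y)<\frac{N_2(a_2-y)(y-b_2)}{M^2}.\tag{7.6}$$

Fix these points. Write $d=x-y$, $\ s=N\cdot\mathrm{length}(Z)>0$ and $\Sigma=N_1V(x)+N_2V(y)$.

*Step 2: the laws $P_x$ and $P_y$ are almost singular.* The set $G'$ contains points $(a_1,y')$ and $(x',a_2)$, and $\ell_1+\ell_2\ge\mu\ge\nu$ at both. By (7.5), $y'\le b_2$ and $x'\ge b_1$. So the rectangle $[a_1,b_1]\times[b_2,a_2]$ lies coordinatewise between these two points, and all its pooled means belong to $Z$. In particular,

$$N_1(b_1-a_1)+N_2(a_2-b_2)\le s .$$

Combining this with (7.6) gives

$$V(x)\le\frac{s(b_1-x)}{M^2},\qquad V(y)\le\frac{s(y-b_2)}{M^2},\tag{7.7}$$

$$\max\{V(x),V(y)\}\le\frac{sd}{M^2},\qquad\Sigma\le\frac{s^2}{M^2}.\tag{7.8}$$

Since $\ell_1(a_1)\ge r$ and $\ell_2(a_2)\ge r$, we have $Z\subset[a_2,a_1]\subset(y,x)$. The pooled mean of $(x,y)$ lies in $Z$. Hence each $t\in Z$ equals $\omega x+(1-\omega)y$ with $0<\omega<1$ and $|\omega-\pi|\le s/(Nd)$. Lemma 7.3, (7.8) and $N\pi(1-\pi)\le m$ yield

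$$NV(t)\le2s^2/M^2+md^2+sd\qquad(t\in Z).\tag{7.9}$$

On the other hand, (2.1) gives $r\ge NI(t)\ge Nt^2/(2\max_ZV)$ on $Z$. Thus

$$s^2\le8rN\max_ZV.\tag{7.10}$$

As $M^2\ge32r$, it follows that $s^2\le16r(md^2+sd)$, and so

$$s/d\le16r+4\sqrt{rm}\le20r\sqrt m.\tag{7.11}$$

Let $\alpha=P_x(|Y-x|\ge d/2)$, $\ \beta=P_y(|Y-y|\ge d/2)$ and $q=N_1\alpha+N_2\beta$. Chebyshev's inequality, (7.8) and (7.11) give

$$q\le4\Sigma/d^2\le1600\,r^2m/M^2\le m/100.\tag{7.12}$$

In particular $\alpha,\beta\le1/100$. Since $m/N_2\le2\pi$ and $m/N_1\le2(1-\pi)$, we also have $\beta\le\pi/50$ and $\alpha\le(1-\pi)/50$.

*Step 3: an entropy bound.* Let $\mathcal A=[(x+y)/2,\infty)$. Draw a label with probabilities $\pi$ and $1-\pi$, and then draw $Y$ from $P_x$ or $P_y$ accordingly. The mutual information of the label and $Y$ is at most $\pi I(x)+(1-\pi)I(y)$, which is below $\lambda/N$ by (7.5). Guessing the label from the event $\{Y\in\mathcal A\}$ fails with probability at most $q/N\le1/2$.

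Fano's inequality and (3.3) now give $H-\lambda\le H(q,N-q)\le g(q)$. By (3.2), $k\le2q$. With (7.12),

$$M^2k\le3200\,r^2m.\tag{7.13}$$

*Step 4: a bound at the critical level.* Put $p=P_0(\mathcal A)\in(0,1)$, $\ \tau_1=I'(x)>0$, $\ \tau_2=-I'(y)>0$ and

$$S=\big(\tau_1N_1V(x)+\tau_2N_2V(y)\big)/d .$$

By (7.1), $p=E_x[e^{-I(x)-\tau_1(Y-x)}\mathbf 1_{\mathcal A}]$. Also $P_x(\mathcal A)\ge1-\alpha$, and

$$E_x[(Y-x)\mathbf 1_{\mathcal A}]=E_x[(x-Y)\mathbf 1_{\mathcal A^c}]\le2V(x)/d .$$

Jensen's inequality under $P_x(\cdot\mid\mathcal A)$ therefore gives

$$\log(1/p)\le I(x)+2\alpha+3\tau_1V(x)/d .$$

The same argument under $P_y$ bounds $\log(1/(1-p))$. Multiply the two bounds by $N_1$ and $N_2$ and add:

$$H+N\,\mathrm{kl}(\pi,p)\le\ell_1(x)+\ell_2(y)+2q+3S.\tag{7.14}$$

We next show that

$$2q\le N\,\mathrm{kl}(\pi,p)+8S.\tag{7.15}$$

If $p\le\pi/2$ or $1-p\le(1-\pi)/2$, then $N\,\mathrm{kl}(\pi,p)\ge m/8\ge2q$ by (2.2) and (7.12).

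Otherwise let $\mathcal A'=[x-d/2,x+d/2]$, an initial segment of $\mathcal A$. Because $dP_0/dP_x$ is decreasing, $P_0(\mathcal A'\mid\mathcal A)\ge P_x(\mathcal A'\mid\mathcal A)\ge0.99$. By (7.1), $dP_y/dP_0\ge e^{-3\tau_2d/2}$ on $\mathcal A'$. Thus

$$\pi/50\ge\beta\ge P_y(\mathcal A')\ge0.99\,e^{-3\tau_2d/2}\,\pi/2,$$

which forces $\tau_2d\ge1$. Symmetrically $\tau_1d\ge1$. Hence $2q\le8\Sigma/d^2\le8S$, and (7.15) is proved.

By (7.14) and (7.15), $H\le\ell_1(x)+\ell_2(y)+11S$. By (7.7), (7.11) and the convexity of $I$,

$$11S\le\frac{220\,r\sqrt m}{M^2}\,\big[\ell_1(b_1)-\ell_1(x)+\ell_2(b_2)-\ell_2(y)\big].$$

If the fraction were at most one, we would get $H\le\ell_1(b_1)+\ell_2(b_2)$, contrary to (7.5). Therefore $M^2\sqrt m<220\,rm$. Adding (7.13) gives $M^2<3420\,r^2\rho^2$, which contradicts the choice of $M$. This proves (7.4).

*Step 5: convex $V$.* Take $\nu=\lambda$ and $M=6r$ instead, and repeat the argument up to (7.10). Convexity removes the last term in Lemma 7.3, so (7.9) becomes $NV(t)\le2s^2/M^2$. This already contradicts (7.10). So (7.4) holds, and Step 1 uses at most $Cr$ cells. $\square$

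*Proof of Theorems 3.1(i) and 3.2(i).* Suppose $\widehat\theta_1$ and $\widehat\theta_2$ lie on the same side of $0$. Then $NI$ at their pooled mean is at least $\ell_j(\widehat\theta_j)$ for the estimate closer to $0$. By (2.3), $T^o\le\max_j\ell_j(\widehat\theta_j)$. Lemma 7.1 bounds the contribution of this case by $4e^{-\lambda}$.

If $\widehat\theta_2\le0\le\widehat\theta_1$ and $T^o\ge\lambda$, then (2.3) shows that $(\widehat\theta_1,\widehat\theta_2)\in G_r$ for some $r\ge1$. By (7.2) and Proposition 7.1, this has probability at most

$$\sum_{r\ge1}CrR\,e^{3-\lambda-r},$$

which is an absolute constant times $Re^{-\lambda}$. For convex $V$ the factor $R$ is absent. The remaining case follows by exchanging the two models. $\square$

### 7.3 Proof of Theorem 3.2(ii)

After a change of sign we may assume that $V$ is nondecreasing. By symmetry between the two models, it suffices to bound $\mathbf P(T^o\ge\lambda,\ \widehat\theta_1>\widehat\theta_2)$.

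At a finite endpoint of $\Theta$ the natural parameter $\int dt/V(t)$ diverges. Hence $\Theta=(a,\infty)$, and $V(a+)=0$ if $a$ is finite.

For $y<x$ with pooled mean $z$, now write $\tau_1=I'(x)-I'(z)$ and $\tau_2=I'(z)-I'(y)$. Then

$$\partial_xT=N_1\tau_1>0,\qquad\partial_yT=-N_2\tau_2<0 .$$

For each $z\in\Theta$, move $x$ and $y$ apart with pooled mean $z$ until $T=\lambda$ or $y=a$. Call the resulting point $(x(z),y(z))$. The curve so defined is continuous and contains every point with $x>y$ and $T=\lambda$. Since $T(x,a)$ increases in $x$, the values $z$ with $y(z)=a$ form an initial interval, possibly empty.

We claim that, except at the end of that interval,

$$0<\pi x'(z)\le1,\qquad\frac{x'(z)}{V(x(z))}\le\frac1{V(z)}.\tag{7.16}$$

Where $y(z)=a$ we have $\pi x'=1$, and $V(z)\le\pi V(x)$ by convexity and $V(a+)=0$.

Elsewhere, implicit differentiation gives $\pi x'=\tau_2/(\tau_1+\tau_2)$. Convexity, followed by monotonicity of $V$, gives

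$$\tau_2\big(V(z)-\pi V(x)\big)\le(1-\pi)\tau_2V(y)\le(1-\pi)(z-y)=\pi(x-z)\le\pi\tau_1V(x).$$

This rearranges to the second inequality in (7.16).

Put $c=x(0)>0$. By (2.1) and (7.16), for $z$ of either sign,

$$N_1Q(x(z),c)=\int_0^zN_1\big(x(z)-x(t)\big)\frac{x'(t)}{V(x(t))}\,dt\le\int_0^z\frac{N(z-t)}{V(t)}\,dt=NI(z).$$

In view of (2.3), every point with $x>y$ and $T=\lambda$ therefore satisfies

$$\ell_1(x)-N_1Q(x,c)+\ell_2(y)\ge\lambda .$$

Now take any $x>y$ with $T(x,y)\ge\lambda$. Replace $y$ by $y\wedge0$, which does not decrease $T$, and then lower $x$ until $T=\lambda$. The function $\ell_1-N_1Q(\cdot,c)$ is increasing by (7.1). So the original point satisfies

$$\ell_1(x)-N_1Q(x,c)+\ell_2(y\wedge0)\ge\lambda .$$

Lemma 7.1 bounds the probability of this event by $e^{1-\lambda}$, and by $e^{-\lambda}$ for disjoint models. $\square$
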